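# CONSISTENCY OF BILEVEL MULTIFRAME BLIND DECONVOLUTION FOR CIRCULAR GAUSSIAN BLURS AND GENERIC CARTOON IMAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bilevel model of Hintermüller and Wu, several blurred frames of one scene are deconvolved separately with total-variation regularization, and the point spread functions are tuned until the restored frames agree. For Gaussian blurs, agreement seems unable to reveal the blur common to all frames. We prove that it does reveal it, in the following continuous planar setting. The blurs are circular Gaussians whose widths are not all equal. The squared $L^2$-norm of the noise is at most $\alpha^{1+\kappa}$, where $\alpha$ is the regularization weight and $\kappa>0$. The image is piecewise constant with smooth disjoint edges, and each of its Gaussian blurs has a nondegenerate local extremum. This last condition holds for convex shapes, and for every such image after an arbitrarily small perturbation. Then, as $\alpha\to0$, global minimizers converge to the true widths. The proof rests on a rigidity theorem that relates the resolution of a total-variation reconstruction to the bandwidth of its subgradient. When the true widths exceed their admissible lower bound, consistency fails both for a quadratic lower level and for the single-level total-variation model.

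## 1. Introduction

Astronomy and microscopy often provide several frames of one scene, each degraded by its own unknown point spread function (PSF). Classical multichannel methods identify the PSFs when these are coprime [9, 19]. A factor shared by all PSFs can be attributed to the image instead, and it escapes such methods; see also [20]. Gaussian PSFs are an extreme case, since any two of them share a continuum of Gaussian factors.

A total-variation (TV) prior does not remove this ambiguity when the image and the PSFs are sought in a single minimization. Blurring lowers the total variation, so such models prefer the blurriest image compatible with the data [13, 16]. Known remedies add structure to the criterion. Examples are marginalization over the image [13], developed recently in [3, 8], and assumptions on the Fourier decay of the image [5].

Hintermüller and Wu [10, Section 6.3] proposed a different criterion. In the lower level, each frame is restored by non-blind TV deconvolution with a trial Gaussian PSF. In the upper level, the sample variance of the restored frames is minimized. Their analysis concerns stationarity conditions and algorithms, and their experiments reproduce the PSFs well. This raises a question which, to our knowledge, has not been considered: *can agreement between the restored frames determine the blur that all frames share?* One expects a negative answer. If every trial variance is too small by the same amount, then all restored frames converge, as the regularization weight $\alpha$ vanishes, to the same blurred image. Moreover, the upper level contains no term that rewards sharpness.

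We show that the answer is positive for circular Gaussians of not all equal widths, small $L^2$ noise, and piecewise constant images with smooth disjoint edges that satisfy a generic nondegeneracy condition. The common blur is detected by the *rate* of agreement. At the true widths the variance decays faster than every power of $1/\log(1/\alpha)$. Outside any neighborhood of the true widths it stays above one such power. Hence global minimizers are consistent (Theorem 5.3 and Corollary 5.4).

The mechanism is staircasing. A smooth image is restored with steps whose size depends on the blur of the frame, so differently blurred frames cannot agree on it accurately. That TV creates flat zones is well known [15, 12]. There is also a detailed theory of convergence and of level lines for a known operator under source conditions [4, 6, 11, 7], from which we borrow Bregman distances and the prescribed-curvature description of level sets. Those results bound errors from above or describe the structure of a single reconstruction. We need a lower bound on the distance between two reconstructions of an image for which no source condition holds. It follows from Theorem 4.5: near a nondegenerate extremum, a function cannot reproduce a smooth image accurately on a frequency band larger, by a fixed factor, than the band of one of its TV subgradients. The statement resembles the bound on the degree of exactness of Gaussian quadrature. Its proof uses a dilation identity in the spirit of Pohozaev [17].

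The results are asymptotic and concern the continuous model. They do not cover elliptical Gaussians, pixel grids or white noise, all of which occur in the experiments of [10].

Section 2 sets up the model. Section 3 studies the lower-level solutions, and section 4 contains the rigidity theorem. Consistency is proved in section 5. Section 6 shows that it is lost for two neighboring models.

## 2. A continuous multiframe model

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(\mathbb R^2)$, and $\mathrm{TV}(u)=|Du|(\mathbb R^2)$. Let $P_t$ be the Fourier multiplier with symbol $\mathrm e^{-t|k|^2}$. For $t>0$ it is the convolution with the circular Gaussian of variance $2t$, and we call $t$ its width. Negative $t$ is used only together with a frequency cutoff.

We need three standard facts; see [1, 6].

- **(F1)** $\|u\|\le \mathrm{TV}(u)$ for $u\in L^2$.
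- **(F2)** $\xi\in\partial\mathrm{TV}(u)$ if and only if $\xi=-\operatorname{div}p\in L^2$ with $|p|\le1$ and $\langle\xi,u\rangle=\mathrm{TV}(u)$. Any $\xi=-\operatorname{div}p\in L^2$ with $|p|\le 1$ satisfies $\langle\xi,v\rangle\le\mathrm{TV}(v)$ for all $v\in L^2$.
- **(F3)** If $g$ and $\mathrm{id}-g$ are nondecreasing, then $|Du|=|Dg(u)|+|D(u-g(u))|$ as measures, by the coarea formula.

**Definition 2.1** (Regular cartoon). A *cartoon* is a function $u^\dagger=\sum_{j=1}^n\lambda_j1_{E_j}$ with $n\ge1$ and $\lambda_j\ne0$, where the $E_j$ are bounded connected open sets with pairwise disjoint $C^\infty$ boundaries. Its edge set is $\Gamma=\bigcup_j\partial E_j$. Its *exceptional set* is
$$\mathcal E=\{s>0:\ P_su^\dagger\text{ has no local extremum with invertible Hessian}\}.$$
The cartoon is *regular* if $\mathcal E=\emptyset$.

**Proposition 2.2** (Regularity is generic).

*(i) If $n=1$ and $E_1$ is convex, then $u^\dagger$ is regular.*

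*(ii) Suppose that no nonzero polynomial of degree at most three has a zero in each of $E_1,\dots,E_{10}$. Fix the other gray values. Then $u^\dagger$ is regular for almost every $(\lambda_1,\dots,\lambda_{10})$.*

The hypothesis of (ii) holds for small discs around ten points that do not lie on a cubic curve. Thus every cartoon becomes regular after adding ten small discs of arbitrarily low contrast.

*Proof.* (i) Place the origin at a maximum of $P_s1_{E_1}$ and choose the first axis arbitrarily. On this axis the function equals $\gamma*F$, where $\gamma$ is the one-dimensional Gaussian of variance $2s$ and $F(y)=\int1_{E_1}(y,y')\gamma(y')\,dy'$. The function $F$ has compact support and is log-concave by Prékopa's theorem on marginals [18]. So it increases up to some $y_0$ and decreases afterwards. Since $(\gamma*F)'(0)=\int\gamma\,dF=0$, we get
$$(\gamma*F)''(0)=\frac1{2s}\int(y-y_0)\gamma(y)\,dF(y)<0 .$$

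(ii) Fix $(x,s)$. A nontrivial combination of the derivatives of order at most three of a Gaussian is that Gaussian times a nonzero polynomial of degree at most three. It has constant sign on one of $E_1,\dots,E_{10}$. Hence the affine map
$$(\lambda_1,\dots,\lambda_{10})\mapsto\big(\partial^\beta P_su^\dagger(x)\big)_{|\beta|\le3}\in\mathbb R^{10}$$
is invertible. Now $P_su^\dagger$ vanishes at infinity and so has a global extremum $x$. If $s\in\mathcal E$, there is a unit vector $\nu$ such that
$$\nabla P_su^\dagger(x)=0,\qquad \nabla^2P_su^\dagger(x)\nu=0,\qquad \partial_\nu^3P_su^\dagger(x)=0 .$$
These five conditions confine the gray values to a five-dimensional affine space, which depends smoothly on the four parameters $(x,s,\nu)$. The union of these spaces is a null set in $\mathbb R^{10}$. □

The following assumptions are used in sections 3, 5 and 6. Let $u^\dagger$ be a cartoon, $f\ge2$, and $Q=[\underline t,\bar t]^f$ with $0<\underline t<\bar t$. The true widths $\tau\in Q$ are not all equal, and we number them so that $\tau_1<\tau_2$. For a fixed $\kappa>0$, the frames are
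$$z_i=P_{\tau_i}u^\dagger+\eta_i,\qquad\|\eta_i\|^2\le\alpha^{1+\kappa},\qquad i=1,\dots,f. \tag{1}$$
The continuous counterpart of the model in [10, Section 6.3] is
$$\begin{aligned}\min_{t\in Q}\quad&J_\alpha(t):=\frac12\sum_{i}\Big\|u_i-\frac1f\sum_lu_l\Big\|^2=\frac1{2f}\sum_{i<l}\|u_i-u_l\|^2\\ \text{s.t.}\quad&u_i=\arg\min_{u\in L^2}\ \frac12\|P_{t_i}u-z_i\|^2+\alpha\,\mathrm{TV}(u).\end{aligned}\tag{2}$$
Each $u_i$ exists by (F1) and is unique because $P_{t_i}$ is injective. Since $P_{t_i}$ is norm-continuous in $t_i$, the solution $u_i$ depends weakly continuously on $t_i$. Hence $J_\alpha$ is lower semicontinuous and (2) has a global minimizer. Some diversity of the widths is necessary: for identical noise-free frames, $J_\alpha$ vanishes on the whole diagonal of $Q$.

All statements below refer to a sequence $\alpha\to0$, along which the noise and $t$ may vary. We set
$$\omega=\sqrt{\log(1/\alpha)},\qquad s_i=\tau_i-t_i .$$
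A quantity is *negligible*, written $O(\omega^{-\infty})$, if it is $O(\omega^{-m})$ for every $m$. The positive constants $c,C$ do not depend on $\alpha$.

For $\chi\in C_c^\infty(\mathbb R^2)$, let $\Pi_\chi$ be the multiplier with symbol $\chi(k/\omega)$. Cutoffs are real and even unless stated otherwise. The $L^1$-norm of a kernel is bounded by a constant times the $H^2$-norm of its symbol. After rescaling, the kernel $K$ of $\Pi_\chi P_r$ therefore satisfies, for any $r\in\mathbb R$ and also for complex $\chi$,
$$\|K\|_{L^1}+\omega^{-1}\|\nabla K\|_{L^1}+\omega^{-1}\|K\|\le C(1+|r|\omega^2)^2\max_{k\in\operatorname{supp}\chi}\alpha^{r|k|^2}.\tag{3}$$

## 3. Lower-level solutions: Spectral localization and accuracy

The optimality condition for $u_i$ reads
$$P_{2t_i}u_i=P_{t_i+\tau_i}u^\dagger+P_{t_i}\eta_i-\alpha\xi_i,\qquad\xi_i=-\operatorname{div}p_i\in\partial\mathrm{TV}(u_i),\quad |p_i|\le1 .\tag{4}$$
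Comparison with any $v\in L^2$ gives
$$\frac1{2\alpha}\|P_{t_i}u_i-z_i\|^2+\mathrm{TV}(u_i)\le\frac1\alpha\|P_{t_i}v-P_{\tau_i}u^\dagger\|^2+\alpha^\kappa+\mathrm{TV}(v).\tag{5}$$
If $s_i\ge0$, the choice $v=P_{s_i}u^\dagger$ and (F1) yield
$$\|u_i\|\le\mathrm{TV}(u_i)\le\mathrm{TV}(u^\dagger)+\alpha^\kappa .\tag{6}$$
For a fixed $\phi$ with $\hat\phi\in C_c^\infty$, testing (4) with $P_{-2t_i}\phi$ gives
$$\langle u_i,\phi\rangle=\langle u^\dagger,P_{s_i}\phi\rangle+O(\sqrt\alpha).\tag{7}$$
In particular, if $t=\tau-s(1,\dots,1)$ with $s>0$, all frames converge weakly to the same image $P_su^\dagger$. This is the ambiguity to be resolved.

The next lemma shows that the error of a frame and its subgradient occupy essentially complementary frequency ranges.

**Lemma 3.1** (Spectral localization). *Suppose that $t_i\to t_i^*$.*

*(i) If $s_i\ge0$ and $\operatorname{supp}\chi\subset\{2t_i^*|k|^2<1\}$, then $\|\Pi_\chi(u_i-P_{s_i}u^\dagger)\|_{L^\infty}$ is negligible.*

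*(ii) If $s_i\ge0$ and $2t_i^*a^2>1$ with $a>0$, then the part of $\xi_i$ with frequencies $|k|\ge a\omega$ is negligible in every Sobolev space $H^m$.*

*(iii) If $s_i\le0$ and $\operatorname{supp}\chi\subset\{(t_i^*+\tau_i)|k|^2<1\}$, then $\|\Pi_\chi(P_{-s_i}u_i-u^\dagger)\|_{L^\infty}$ is negligible.*

*Proof.* We omit the index $i$ and let $\theta=\max_{\operatorname{supp}\chi}|k|^2$.

For (i), apply $\Pi_\chi P_{-2t}$ to (4). By (1), (3) and $|p|\le1$, the norm in question is at most $C\omega^5(\alpha^{1/2-t\theta}+\alpha^{1-2t\theta})$.

For (iii), apply $\Pi_\chi P_{-t-\tau}$ instead. The bound becomes $C\omega^5(\alpha^{1/2-\tau\theta}+\alpha^{1-(t+\tau)\theta})$, and here $2\tau\le t+\tau$.

For (ii), write $\alpha\xi=P_t\eta+P_{2t}(P_su^\dagger-u)$. By (6), the norm in question is at most $C\omega^m(\alpha^{ta^2-1/2}+\alpha^{2ta^2-1})$.

In each case the exponents of $\alpha$ are eventually bounded below by a positive constant. □

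**Lemma 3.2** (Edges are visible in every band). *Let $\psi\in C_c^\infty(\mathbb R^2\setminus\{0\})$ be radial and nonzero, and let $B\supset\Gamma$ be an open ball. Then $\|\Pi_\psi u^\dagger\|_{L^1(B)}\ge c/\omega$ for large $\omega$.*

*Proof.* Let $x\in\Gamma$ have unit normal $\nu$ and jump $[u^\dagger](x)\ne0$. The functions $u^\dagger(x+\cdot/\omega)$ converge boundedly to a step function. Thus $\Pi_\psi u^\dagger(x+y\nu/\omega)\to[u^\dagger](x)\Psi(y)$ for $y\in\mathbb R$, where $\Psi'$ has Fourier transform $\psi(\cdot,0)\not\equiv0$. Integrate in normal coordinates over a bounded range of $y$ and apply Fatou's lemma. □

At the true widths the reconstruction is very accurate. No source condition in the range of $P_{\tau_i}$ is needed for this.

**Theorem 3.3** (Accuracy at the true widths). *If $t=\tau$, then $\|u_i-u^\dagger\|$ is negligible for every $i$. Consequently $J_\alpha(\tau)$ is negligible.*

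*Proof.* We omit the index $i$ and put $e=u-u^\dagger$. By (5) and (6), $\|e\|\le C$ and $\|P_\tau e\|\le C\sqrt\alpha$. For fixed $\phi\in C_c^\infty$, splitting the frequencies at $|k|^2=\omega^2/(4\tau)$ gives
$$|\langle e,\phi\rangle|\le C\alpha^{1/4}+O(\omega^{-\infty}).\tag{8}$$

Let $d$ be the distance to $\Gamma$. Choose a field $p^\dagger\in C_c^\infty$ that equals the direction of $Du^\dagger$ on $\Gamma$ and satisfies $|p^\dagger|\le1-c\min(d,1)^2$. Put $\xi^\dagger=-\operatorname{div}p^\dagger$. By (6) and (8), the nonnegative number
$$\Delta:=\mathrm{TV}(u)-\langle\xi^\dagger,u\rangle=\mathrm{TV}(u)-\mathrm{TV}(u^\dagger)-\langle\xi^\dagger,e\rangle$$
is negligible. Fix $m$ and let $r=\omega^{-m}$. Then $|De|(\{d>r\})=|Du|(\{d>r\})\le C\Delta/r^2$ is negligible too.

Let $B$ be a ball containing $\{d\le2\}$, and let $U$ be one of the finitely many components of $B\setminus\Gamma$. Fix $\phi_U\in C_c^\infty(U)$ with integral one. For small $r$ the domains $U\cap\{d>r\}$ are uniformly bi-Lipschitz equivalent to $U$. The Sobolev–Poincaré inequality therefore gives
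$$\|e\|_{L^2(U\cap\{d>r\})}\le C|De|(\{d>r\})+C|\langle e,\phi_U\rangle|=O(\omega^{-\infty}).$$
Now apply (F1) to $(1-\phi)e$, where $\phi\in C_c^\infty(B)$ equals one on $\{d\le1\}$. This shows that $\|e\|_{L^2(\mathbb R^2\setminus B)}$ is negligible as well.

It remains to treat the strip $\{d\le r\}$. Let $v=(u-M)_+$. By (F2) and (F3), $\mathrm{TV}(v)-\langle\xi^\dagger,v\rangle\le\Delta$. For a large constant $M$,
$$\langle\xi^\dagger,v\rangle\le\|\xi^\dagger\|_{L^\infty}|\{u>M\}|^{1/2}\|v\|\le\frac CM\mathrm{TV}(v)\le\frac12\mathrm{TV}(v).$$
So $\|v\|\le2\Delta$, and the same bound holds for $\min(u+M,0)$. Hence $\|e\|_{L^2(\{d\le r\})}\le4\Delta+C\sqrt r$. Since $m$ was arbitrary, the proof is complete. □

## 4. Rigidity: No spectral gap near a nondegenerate extremum

This section is independent of the deconvolution model. We examine the following situation along a sequence $\omega\to\infty$ and show that it cannot occur.

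**Assumption 4.1** (Spectral gap). There are constants $0<a<b$, functions $u,\bar u$ bounded in $L^2$, and $\xi=-\operatorname{div}p\in\partial\mathrm{TV}(u)$ with $|p|\le1$, such that:

- **(G1)** $\bar u$ is smooth, its derivatives of each order are bounded uniformly in $\omega$, $\nabla\bar u(0)=0$, and $\nabla^2\bar u(0)\preceq-cI$.
- **(G2)** The part of $\xi$ with frequencies $|k|\ge a\omega$ is negligible in every $H^m$.
- **(G3)** With $e:=u-\bar u$, the norm $\|\Pi_\chi e\|_{L^\infty}$ is negligible for a fixed cutoff $\chi$ equal to one on $\{|k|\le b\}$.

We use two intermediate length scales,
$$\ell=\omega^{-19/20},\qquad\rho=\omega^{-4/5},\qquad\text{so that }\omega^{-1}\ll\ell\ll\rho .$$

### 4.1. Local estimates

Fix $a'\in(a,b)$ and a cutoff $\chi_1$ supported in $\{|k|\le a'\}$ and equal to one on $\{|k|\le a\}$. Put $\tilde\xi=\Pi_{\chi_1}\xi=-\operatorname{div}\Pi_{\chi_1}p$. By (G2), $\xi-\tilde\xi$ is negligible in every $C^m$. Since $|p|\le1$, it follows that
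$$\|\partial^\beta\xi\|_{L^\infty}+\|\partial^\beta\tilde\xi\|_{L^\infty}\le C_\beta\,\omega^{1+|\beta|}.\tag{9}$$

We call a family of smooth functions $\phi$ *slowly varying* if each is supported in a ball of radius one and $\|\partial^\beta\phi\|_{L^\infty}\le C_\beta\omega^N\ell^{-|\beta|}$ for all $\beta$, with $N$ fixed. The gap $a<b$ enters the argument only through the next lemma.

**Lemma 4.2** (Local orthogonality). *For slowly varying $\phi$, the integrals $\int\phi e$, $\int\phi\xi e$ and $\int\phi(\partial_j\xi)e$ are negligible, uniformly over the family.*

*Proof.* Let $\tilde\phi=\Pi_{\chi_2}\phi$, where $\chi_2$ is supported in $\{|k|\le b-a'\}$ and equals one near the origin. Then $\|\tilde\phi\|_{L^1}\le C\omega^N$, and $\|\phi-\tilde\phi\|\le C_m\omega^N(\omega\ell)^{-m}$ for every $m$. By (9) and $\|e\|\le C$, we may replace $\phi$ by $\tilde\phi$ and $\xi$ by $\tilde\xi$ at a negligible cost. The functions $\tilde\phi$, $\tilde\phi\tilde\xi$ and $\tilde\phi\,\partial_j\tilde\xi$ have spectrum in $\{|k|\le b\omega\}$, so we may then replace $e$ by $\Pi_\chi e$. The claim follows from (G3). □

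For $\phi\in C_c^\infty$ we have the Anzellotti identity [2]
$$\int\phi\,d|Du|=\int\phi\xi u-\int u\,p\cdot\nabla\phi .$$
Indeed, for mollifications $u_\epsilon$ of $u$, the nonnegative functions $|\nabla u_\epsilon|-p\cdot\nabla u_\epsilon$ have integrals tending to $\mathrm{TV}(u)-\langle\xi,u\rangle=0$. We insert $u=\bar u+e$, integrate the terms containing $\bar u$ by parts, and use Lemma 4.2. For slowly varying $\phi$ this gives
$$\int\phi\,d|Du|=\int\phi\,p\cdot\nabla\bar u-\int e\,p\cdot\nabla\phi+O(\omega^{-\infty}).\tag{10}$$

**Lemma 4.3** (Pointwise error bound). *Let $w(x)=\ell+\min(|x|,1)$. Then $|e|\le C\omega^{-9/10}w$ almost everywhere.*

*Proof.* We first bound the local variation of $u$. The number
$$\Theta=1+\sup_x\frac{|Du|(B_\ell(x))}{\ell^2w(x)}$$
is finite for each $\omega$. We have $|\nabla\bar u|\le Cw$ by (G1), and $w(x')\le w(x)(1+|x-x'|/\ell)$. A covering argument gives $|De|(B_{2\ell}(x))\le C\Theta\ell^2w(x)$ for all $x$.

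The kernel $K$ of $\Pi_\chi$ has integral one and satisfies $\int|K(y)||y|(1+|y|/\ell)\,dy\le C/\omega$. Moreover,
$$\|e-\Pi_\chi e\|_{L^1(B_{2\ell}(x))}\le\int|K(y)|\,|y|\int_0^1|De|(B_{2\ell}(x-\theta y))\,d\theta\,dy .$$
Together with (G3), this yields
$$\|e\|_{L^1(B_{2\ell}(x))}\le C\omega^{-1}\Theta\ell^2w(x).\tag{11}$$
In (10), take a standard cutoff $\phi$ equal to one on $B_\ell(x)$ and supported in $B_{2\ell}(x)$. By (11),
$$|Du|(B_\ell(x))\le C\ell^2w(x)+C(\omega\ell)^{-1}\Theta\ell^2w(x).$$
Since $\omega\ell\to\infty$, we conclude that $\Theta\le C$.

Next we bound the oscillation of $u$. For $\lambda\neq0$, let $E$ be $\{u>\lambda\}$ if $\lambda>0$ and $\{u<\lambda\}$ if $\lambda<0$. By the coarea formula and (F2), for almost every $\lambda$ the set $E$ minimizes $\operatorname{Per}(F)-\operatorname{sign}(\lambda)\int_F\xi$ among sets $F$ of finite measure; see [6]. Hence
$$\operatorname{Per}(E)\le\operatorname{Per}(F)+\Lambda|E\triangle F|,\qquad\Lambda=C\omega .$$
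For planar sets with this property, the density estimate [14, Theorem 21.11] states that $\operatorname{Per}(E;B_r(y))\ge cr$ whenever $r<1/\Lambda$ and $y\in\operatorname{supp}|D1_E|$. The constant $c$ is absolute.

Take $r=1/(2\Lambda)$. If $\lambda$ lies strictly between the essential infimum and supremum of $u$ on $B_r(x)$, then $\operatorname{supp}|D1_E|$ meets $B_r(x)$. So $\operatorname{Per}(E;B_{2r}(x))\ge cr$. Integration in $\lambda$ gives
$$cr\operatorname{osc}_{B_r(x)}u\le|Du|(B_{2r}(x))\le C\ell^2w(x).$$
Thus the oscillation of $e$ on $B_r(x)$ is at most $C\omega\ell^2w(x)$. By (11), the mean of $|e|$ on $B_r(x)$ obeys the same bound. Finally, $\omega\ell^2=\omega^{-9/10}$. □

### 4.2. The subgradient on an annulus

Fix a ball $B_0$ centered at the origin on which $\bar u$ is uniformly strongly concave. On $B_0$ define
$$h=\frac{\bar u(0)-\bar u}{\rho^2},\qquad q=\frac{\nabla\bar u}{|\nabla\bar u|},\qquad\sigma=|\nabla\bar u|-p\cdot\nabla\bar u\ge0,$$
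and let $A(\theta,\theta')=\{x\in B_0:\theta\le h(x)\le\theta'\}$. Here $h$ is comparable to $|x|^2/\rho^2$, and $|\nabla\bar u|$ is comparable to $|x|$. Lemma 4.3 implies
$$|e|\le C\omega^{-1/10}\rho^2\quad\text{on }A(0,6).\tag{12}$$
Functions of $h$ that vanish for $h\ge6$ are extended by zero outside $B_0$. We also set
$$\zeta=\xi+x\cdot\nabla\xi .$$

**Lemma 4.4.** *The integral $\int_{A(2,5)}\sigma$ is negligible, and $|\zeta|\le C$ on $A(5/2,9/2)$.*

*Proof.* Let $\gamma\in C_c^\infty((1,6))$ be nonnegative and put $\phi=\gamma(h)$. On $A(1,6)$ each differentiation of $h$, $q$ or $|\nabla\bar u|$ costs a factor $C/\rho$. So $\phi$, $\operatorname{div}(\phi q)$ and $\gamma'(h)|\nabla\bar u|$ are slowly varying. By Lemma 4.2,
$$\int\phi\,d|Du|\ge\int\phi\,q\cdot Du=\int\phi|\nabla\bar u|-\int e\operatorname{div}(\phi q)=\int\phi|\nabla\bar u|+O(\omega^{-\infty}).$$
Since $\nabla\phi=-\rho^{-2}\gamma'(h)\nabla\bar u$, we also have
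$$-\int e\,p\cdot\nabla\phi=\rho^{-2}\int e\gamma'(h)(|\nabla\bar u|-\sigma)=-\rho^{-2}\int e\gamma'(h)\sigma+O(\omega^{-\infty}).$$
Combining these relations with (10) and (12), we obtain
$$\int\gamma(h)\sigma\le C\omega^{-1/10}\int|\gamma'(h)|\sigma+O(\omega^{-\infty}).$$
Apply this to $m$ fixed cutoffs, the first equal to one on $[2,5]$ and each later one equal to one on the support of its predecessor. The result is $\int_{A(2,5)}\sigma\le C_m\omega^{-m/10}$, which proves the first claim.

On $A(2,5)$ we have $|p-q|^2\le2(1-p\cdot q)\le C\sigma/\rho$. So $\|p-q\|_{L^2(A(2,5))}$ is negligible. Put $\bar\xi=-\operatorname{div}q$. Then $\xi-\bar\xi=-\operatorname{div}(p-q)$ has $C^2$-norm at most $C\omega^3$ on $A(2,5)$, by (9). Compare this function with its mollification at radius $r=\omega^{-m}$. For $|\beta|\le1$ we find, on $A(5/2,9/2)$,
$$|\partial^\beta(\xi-\bar\xi)|\le Cr\omega^3+Cr^{-3}\|p-q\|_{L^2(A(2,5))}.$$
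Thus $\xi-\bar\xi$ is negligible in $C^1$ there.

It remains to bound $\bar\xi+x\cdot\nabla\bar\xi$. For $|y|$ in a fixed compact subset of $(0,\infty)$, Taylor's formula gives $q(\rho y)=q_0(y)+O(\rho)$ in $C^2$, where $q_0(y)=\nabla^2\bar u(0)y/|\nabla^2\bar u(0)y|$. Hence $\bar\xi(\rho y)=\rho^{-1}\xi_0(y)+O(1)$ in $C^1$ with respect to $y$, where $\xi_0=-\operatorname{div}q_0$. The function $\xi_0$ is homogeneous of degree $-1$, so $\xi_0+y\cdot\nabla\xi_0=0$. This proves the second claim. □

### 4.3. A dilation identity

**Theorem 4.5** (No spectral gap). *Assumption 4.1 cannot hold.*

*Proof.* We bound $\int_{A(0,3)}\sigma$ from above and from below.

*Step 1: Dilating the peak of $u$.* Choose a smooth $g_0$ with $0\le g_0'\le1$, $g_0=0$ on $(-\infty,-4]$ and $g_0'=1$ on $[-3,\infty)$. Set
$$g(\lambda)=\rho^2g_0\Big(\frac{\lambda-\bar u(0)}{\rho^2}\Big),\qquad v=g(u)1_{A(0,5)},\qquad\bar v=g(\bar u)1_{A(0,5)}.$$
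For large $\omega$, (12) gives $|e|\le\rho^2/4$ on $A(0,6)$. So $g(u)$ and $g(\bar u)$ vanish on $A(9/2,6)$, and the truncation creates no jump. By (F3), $\mathrm{TV}(u)=\mathrm{TV}(v)+\mathrm{TV}(u-v)$. Then (F2) forces $\langle\xi,v\rangle=\mathrm{TV}(v)$.

For $r>0$, the function $v(\cdot/r)$ has total variation $r\,\mathrm{TV}(v)$. By (F2),
$$\int r\,\xi(rx)v(x)\,dx\le\mathrm{TV}(v),$$
with equality at $r=1$. Differentiating at $r=1$ yields $\int\zeta v=0$.

*Step 2: Replacing $u$ by $\bar u$.* The function $g_0$ is affine on each side of $[-4,-3]$. Therefore
$$v-\bar v=g_0'(-h)\,e+R,$$
where $R$ is supported in $A(5/2,9/2)$ and $|R|\le Ce^2/\rho^2\le C\rho^2$. The functions $g_0'(-h)$ and $x_jg_0'(-h)$ are slowly varying, so $\int\zeta g_0'(-h)e$ is negligible by Lemma 4.2. Lemma 4.4 gives $|\int\zeta R|\le C\rho^4$. With Step 1, we obtain
$$\int\zeta\bar v=O(\rho^4).\tag{13}$$

*Step 3: Evaluating the integral.* Put $W=\bar v+x\cdot\nabla\bar v$. Integration by parts in the plane gives
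$$\int\zeta\bar v=-\int\xi W=-\int p\cdot\nabla W,\qquad\nabla W=2\nabla\bar v+(x\cdot\nabla)\nabla\bar v .$$
Since $\nabla\bar v=|\nabla\bar v|\,q$ and $|q|=1$, we have $q\cdot\nabla W=\operatorname{div}(x|\nabla\bar v|)$, which integrates to zero. Hence
$$\int\zeta\bar v=\int(q-p)\cdot\nabla W .$$
Next, $\nabla^2\bar u(x)\,x=\nabla\bar u(x)+O(|x|^2)$ by (G1). On $A(0,5)$ this gives
$$\nabla W=H\,\nabla\bar u+O(\rho^2),\qquad H=3g'(\bar u)+g''(\bar u)\,x\cdot\nabla\bar u .$$
The function $H$ is bounded, equals $3$ on $A(0,3)$, and vanishes on $A(4,5)$. Using Lemma 4.4 on $A(3,4)$, we arrive at
$$\int\zeta\bar v=\int_{A(0,4)} H\sigma+O(\rho^4)=3\int_{A(0,3)}\sigma+O(\rho^4).$$
By (13),
$$\int_{A(0,3)}\sigma\le C\rho^4=C\omega^{-16/5}.\tag{14}$$

*Step 4: A lower bound.* For a small constant $\theta>0$, consider the cap
$$\phi=\big(\bar u-\bar u(0)+\theta\omega^{-2}\big)_+1_{B_0}.$$
Its support lies in $A(0,3)$ and has inner and outer radii comparable to $\sqrt\theta/\omega$. Thus $\mathrm{TV}(\phi)\ge c\theta^{3/2}\omega^{-3}$ and $\int\phi\le C\theta^2\omega^{-4}$. By (9),
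$$\int_{A(0,3)}\sigma\ge\int_{\{\phi>0\}}\sigma=\mathrm{TV}(\phi)-\langle\xi,\phi\rangle\ge(c\theta^{3/2}-C\theta^2)\,\omega^{-3}.$$
For small $\theta$ the right-hand side is a positive multiple of $\omega^{-3}$. This contradicts (14). □

## 5. Consistency of the bilevel model

We return to (2) and consider trial widths for which $J_\alpha(t)$ is negligible, so that every $\|u_i-u_l\|$ is negligible. We first identify the relative blurs and then exclude trial widths that are too large. Theorem 4.5 will exclude those that are too small.

**Lemma 5.1** (Relative blur). *If $J_\alpha(t)$ is negligible, then so is $s_i-s_l$ for all $i,l$.*

*Proof.* Take $\hat\phi=\chi\widehat{u^\dagger}$ in (7), with a fixed nonzero cutoff $\chi\ge0$. Then $\langle u_i,\phi\rangle=F(s_i)+O(\sqrt\alpha)$, where
$$F(s)=c\int\chi\,|\widehat{u^\dagger}|^2\mathrm e^{-s|k|^2}dk .$$
Since $\widehat{u^\dagger}$ is analytic and nonzero, $F'\le-c$ on bounded intervals. Hence $|s_i-s_l|\le C\|u_i-u_l\|+C\sqrt\alpha$. □

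**Lemma 5.2** (No excess blur). *If $J_\alpha(t)$ is negligible, then $s_i\ge-C\omega^{-2}$ and $\mathrm{TV}(u_i)\le C$ for every $i$.*

*Proof.* Suppose that the first claim fails. By Lemma 5.1 we may pass to a subsequence along which
$$t\to t^*,\qquad X:=-s_1\omega^2\to\infty,\qquad-s_2\omega^2=X+o(1).$$
Since $t_2^*-t_1^*=\tau_2-\tau_1>0$, we can choose
$$\frac1{t_2^*+\tau_2}<\theta_1<\theta_2<\theta_3<\theta_4<\frac1{t_1^*+\tau_1}.$$

Let $\chi$ equal one for $|k|^2\le\theta_1$ and vanish for $|k|^2\ge\theta_2$. Use $v=\Pi_\chi P_{s_2}u^\dagger$ in (5) with $i=2$. By (3), $\mathrm{TV}(v)\le CX^2\mathrm e^{\theta_2X}$. Since $(t_2+\tau_2)\theta_1\ge1$ eventually,
$$\alpha^{-1}\|P_{t_2}v-P_{\tau_2}u^\dagger\|^2\le C\alpha^{2\tau_2\theta_1-1}\le C\alpha^{s_2\theta_1}\le C\mathrm e^{\theta_1X}.$$
Therefore $\mathrm{TV}(u_2)\le CX^2\mathrm e^{\theta_2X}$.

Now let $\psi$ be radial, nonzero and supported in $\{\theta_3\le|k|^2\le\theta_4\}$. Lemma 3.1(iii) for $i=1$, the bound (3), and the smallness of $\|u_1-u_2\|$ give
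$$\|\Pi_\psi u^\dagger-\Pi_\psi P_{-s_1}u_2\|_{L^\infty}=O(\omega^{-\infty}).$$
We can write $\Pi_\psi=\omega^{-1}\sum_j\Pi_{\psi_j}\partial_j$ with $\psi_j=-\mathrm ik_j\psi/|k|^2$. So (3) also gives
$$\|\Pi_\psi P_{-s_1}u_2\|_{L^1}\le C\omega^{-1}X^2\mathrm e^{-\theta_3X}\,\mathrm{TV}(u_2).$$
Lemma 3.2 now implies $c\le CX^4\mathrm e^{-(\theta_3-\theta_2)X}+o(1)$, a contradiction.

The bound on $\mathrm{TV}(u_i)$ is (6) when $s_i\ge0$. When $-C\omega^{-2}\le s_i<0$, use $v=\Pi_\chi P_{s_i}u^\dagger$ in (5), with $\chi=1$ for $|k|^2\le1/(2\underline t)$. The right-hand side of (5) is then bounded, by (3). □

We can now answer the question of the introduction.

**Theorem 5.3** (Consistency). *Assume the setting of section 2: $u^\dagger$ is a cartoon, the true widths $\tau\in Q$ are not all equal, and (1) holds. Let $\alpha\to0$, and let $t=t(\alpha)\in Q$ be global minimizers of (2), or more generally any points for which $J_\alpha(t)$ is negligible.*

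*(i) Every accumulation point of $t$ has the form $\tau-s(1,\dots,1)$ with $s\in\{0\}\cup\mathcal E$.*

*(ii) If $u^\dagger$ is regular, then $t\to\tau$. Moreover, each restored frame $u_i$ converges to $u^\dagger$ weakly in $L^2$ and strongly in $L^r_{\mathrm{loc}}$ for $1\le r<2$.*

*Proof.* Global minimizers have negligible objective by Theorem 3.3. By Lemmas 5.1 and 5.2, any accumulation point has the form $t^*=\tau-s(1,\dots,1)$ with $s\ge0$. Suppose that $s>0$ and $s\notin\mathcal E$, and pass to a subsequence with $t\to t^*$. We verify Assumption 4.1 for
$$u=u_2,\qquad\xi=\xi_2,\qquad\bar u=P_{s_1}u^\dagger .$$

The function $P_su^\dagger$ has a nondegenerate local extremum. After changing all signs if necessary, it is a maximum. By the implicit function theorem, $\bar u$ has a nearby critical point with uniformly negative definite Hessian, and we translate this point to the origin. Since $s_1\to s>0$, all derivatives of $\bar u$ are uniformly bounded. This gives (G1), and (6) gives the $L^2$ bounds.

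Because $t_1^*<t_2^*$, we can choose $0<a<b$ with
$$\frac1{2t_2^*}<a^2<b^2<\frac1{2t_1^*}.$$
Lemma 3.1(ii) for the second frame is (G2). Let $\chi$ equal one on $\{|k|\le b\}$ and be supported in $\{2t_1^*|k|^2<1\}$. By (3) and Lemma 3.1(i) for the first frame,
$$\|\Pi_\chi(u_2-\bar u)\|_{L^\infty}\le C\omega\|u_2-u_1\|+\|\Pi_\chi(u_1-P_{s_1}u^\dagger)\|_{L^\infty}=O(\omega^{-\infty}).$$
This is (G3). Theorem 4.5 gives a contradiction, which proves (i).

If $u^\dagger$ is regular, then (i) and the compactness of $Q$ yield $t\to\tau$. By Lemma 5.2 and (F1), each $u_i$ is bounded in $L^2$ and in total variation. Formula (7) identifies its weak limit as $u^\dagger$. The compact embedding of $BV$ into $L^r$ on balls gives the strong convergence. □

**Corollary 5.4** (Separation of objective values). *In the setting of Theorem 5.3, let $u^\dagger$ be regular and $\epsilon>0$. There exist $N$ and $\alpha_0>0$ such that*
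$$J_\alpha(t)\ge\big(\log(1/\alpha)\big)^{-N}$$
*for all $\alpha<\alpha_0$, all noise satisfying (1), and all $t\in Q$ with $|t-\tau|\ge\epsilon$. In contrast, $J_\alpha(\tau)=O\big((\log(1/\alpha))^{-m}\big)$ for every $m$.*

*Proof.* If the first claim failed, there would be $\alpha_m\to0$, admissible noise, and points $t^{(m)}$ with $|t^{(m)}-\tau|\ge\epsilon$ and $J_{\alpha_m}(t^{(m)})<(\log(1/\alpha_m))^{-m}$. These values are negligible, which contradicts Theorem 5.3. The second claim is Theorem 3.3. □

Lemma 5.2 bounds the overestimation of each width by $C/\log(1/\alpha)$. Our argument gives no rate for underestimation. We also do not know whether regularity of the cartoon is necessary.

## 6. Comparison with neighboring models

Both the bilevel structure and the choice of TV in the lower level matter in Theorem 5.3. In this section we assume $\min_i\tau_i>\underline t$, so that the constraint $t\in Q$ does not itself rule out a common underestimate of the widths.

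### 6.1. A single-level model

The following observation is the no-blur argument of [13, 16], written in our setting.

**Proposition 6.1.** *Every minimizer $(u,t)\in L^2\times Q$ of $\frac12\sum_i\|P_{t_i}u-z_i\|^2+\alpha\mathrm{TV}(u)$ with $u\ne0$ satisfies $\min_it_i=\underline t$.*

*Proof.* Otherwise replace $(u,t)$ by $(P_su,\,t-s(1,\dots,1))$ with small $s>0$. The fidelity term is unchanged and $\mathrm{TV}(P_su)\le\mathrm{TV}(u)$. Since the Gaussian kernel is positive, equality would force $Du$ to have a constant direction. Then $u\in L^2$ would be constant along parallel lines, hence zero. □

### 6.2. A quadratic lower level

**Proposition 6.2.** *Replace $\mathrm{TV}(u)$ in (2) by $\frac12\|\nabla u\|^2$. Then $\tau$ is not an accumulation point of global minimizers as $\alpha\to0$.*

*Proof.* The lower-level solutions are
$$\widehat{u_i}=m_i\,\mathrm e^{-s_i|k|^2}\widehat{u^\dagger}+m_i\,\mathrm e^{t_i|k|^2}\widehat{\eta_i},\qquad m_i=\big(1+\alpha|k|^2\mathrm e^{2t_i|k|^2}\big)^{-1}.$$
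Since $m_i\mathrm e^{t_i|k|^2}\le C\alpha^{-1/2}$, the noise term has norm $O(\alpha^{\kappa/2})$.

Take $t=\tau-s(1,\dots,1)\in Q$ with a fixed $s>0$, and put $\theta=s/(4\bar t)$. The inequality $1-m_i\le(\alpha|k|^2\mathrm e^{2t_i|k|^2})^\theta$ gives $(1-m_i)\mathrm e^{-s|k|^2}\le C\alpha^\theta$. So all frames are within $C\alpha^c$ of $P_su^\dagger$, and $\min_QJ_\alpha\le C\alpha^{2c}$.

Now let $t\to\tau$. Choose a nonzero radial $\psi$ supported in $\{1/(2\tau_2)<|k|^2<1/(2\tau_1)\}$. Uniformly for $k/\omega\in\operatorname{supp}\psi$, we have $m_1\to1$, $m_2\le\alpha^{c'}$ for some $c'>0$, and $\mathrm e^{-s_i|k|^2}=\alpha^{o(1)}$. By Lemma 3.2,
$$\|u_1-u_2\|\ge\alpha^{o(1)}\|\Pi_\psi u^\dagger\|-C\alpha^{\kappa/2}\ge\alpha^{o(1)}.$$
Hence such $t$ are not minimizers for small $\alpha$. □

The two lower levels thus rank the candidates in opposite order. The quadratic one restores a smooth image more consistently than a cartoon, so the variance favors leaving some common blur in place. Total variation restores a regular cartoon more consistently than its blurred versions, so the variance favors the true widths.
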